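\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\op}{\operatorname}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fineass}{\hfill{\small$\square$}}

\title{\LARGE \bf A short pathwise convergence proof for distributed
forward--backward stochastic generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the distributed forward--backward algorithm of Franci and
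Grammatico for generalized Nash equilibrium problems with expected-value
costs, in which the pseudogradient is estimated from growing batches of
samples.

We give a short proof of their main theorem: if the pseudogradient is
restricted cocoercive, the iterates converge almost surely to a variational
equilibrium. One inequality shows that the squared distance to any solution,
plus the tail of a noise series, is nonincreasing along almost every sample
path. The only probabilistic theorem needed is the convergence of
$L^2$-bounded martingales.

The proof also gives convergence of the dual variables, and it applies
whenever the reciprocals of the batch sizes are summable.
\end{abstract}

\paragraph{Keywords.}
Stochastic generalized Nash equilibrium problems, forward--backward
splitting, almost sure convergence.

\section{Introduction}

In a generalized Nash equilibrium problem, several agents minimize
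interdependent costs under shared constraints. Yi and Pavel \cite{yi2019}
showed how to compute an equilibrium over a network. They give each agent a
copy of the multiplier, enforce agreement through the graph Laplacian, and
apply a preconditioned forward--backward (FB) splitting, of the type
introduced by Condat and V\~u \cite{condat2013,vu2013}.

In the stochastic problem (SGNEP), the costs are expected values and their
gradients can only be sampled. Franci and Grammatico \cite{franci} run the
same iteration with a sample average approximation (SAA) of the
pseudogradient. Their main result \cite[Theorem 1]{franci} is almost sure
(a.s.) convergence under restricted cocoercivity, that is, cocoercivity with
respect to the solutions only.

The proof in \cite{franci} first establishes maximal monotonicity and
cocoercivity of the preconditioned operators, using the Baillon--Haddad
theorem. It then combines firm nonexpansiveness of the resolvent, an estimate
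of the fixed-point residual, the Burkholder--Davis--Gundy inequality and the
Robbins--Siegmund lemma \cite{RS1971}. This yields a cluster point with zero
residual. Convergence of the whole sequence takes one more step, because the
cluster point is random while the null set in the Robbins--Siegmund lemma
depends on the reference solution. The usual remedy is the separability
argument of Combettes and Pesquet \cite[Proposition 2.3]{CP2015}.

The general results on stochastic FB methods follow the same route. The
closest one is due to Rosasco, Villa and V\~u \cite[Theorem 3.2]{RVV2016}. It
allows preconditioning and summable variances, but assumes cocoercivity
between all pairs of points, as does \cite[Theorem 4.1]{CP2016}. The
Robbins--Siegmund lemma and a countable dense set of solutions are also used
in recent work on stochastic fixed-point iterations
\cite[Theorem 2.13]{cortild2026}.

A different idea appears in the work of Atchad\'e, Fort and Moulines on convex
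minimization \cite[Lemma 1, Theorem 2]{AFM2017}. They argue deterministically
on each sample path on which three noise series converge, and they verify
this condition on bounded domains. We borrow that idea. Their theorem does not
cover the present problem, which has no objective function and no Lipschitz
gradient to rely on, and in which two of the three blocks of variables range
over unbounded sets.

In this paper, we prove \cite[Theorem 1]{franci} without any of the lemmas of
\cite{franci}. The simplifications are the following:
\begin{itemize}
\item We test the inclusion that defines the algorithm directly against a
solution. This gives the basic inequality in one four-line computation, with
no resolvent, maximality, residual or noise-free comparison iterate
(Lemma~\ref{lemma_step}).
\item In that inequality the preconditioner cancels from the noise terms, and
the noise is paired only with the primal variable, which lies in a compact
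set. Hence the noise series converge before anything is known about the
iterates (Lemma~\ref{lemma_noise}).
\item The noise terms are affine in the reference solution, so one null set
serves all solutions. The Robbins--Siegmund lemma and the separability
argument are replaced by the convergence of a monotone real sequence
(Appendix~C).
\end{itemize}

The deterministic ingredients are classical. Testing a primal--dual inclusion
in the metric of its preconditioner follows He and Yuan \cite{he2012}, the way
we use cocoercivity is standard (see, e.g., \cite{zhu1996}), and the last step
is Opial's argument \cite{opial1967}. Our contribution is the shorter proof
that results from combining them with the idea of \cite{AFM2017}.

\section{Notation and preliminaries}

Standing Assumptions are in force everywhere, whereas Assumptions hold only in
the statements that name them.

We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the Euclidean inner
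product and norm, and $\norm{u}_\Phi^2=\langle\Phi u,u\rangle$ for a symmetric
matrix $\Phi\succ0$. Vectors are stacked with $\op{col}$. For a closed convex
set $C$, the symbols $\op{ri}C$, $\op{proj}_C$, $\iota_C$ and
$\mathrm N_C=\partial\iota_C$ denote its relative interior, projection,
indicator function ($0$ on $C$, $+\infty$ elsewhere) and normal cone. If $h$ is
proper, convex and lower semicontinuous, then $\op{prox}_h$ is continuous and
\begin{equation}\label{eq_prox}
p=\op{prox}_h(u)\iff u-p\in\partial h(p).
\end{equation}
A set-valued mapping $\mc B$ is monotone if
$\langle p-p',u-u'\rangle\geq0$ whenever $p\in\mc B(u)$ and $p'\in\mc B(u')$.

Two textbook results are needed, and only to describe the solution set. The
first is Brouwer's theorem: a continuous self-map of a nonempty compact convex
subset of $\RR^n$ has a fixed point. The second is the Kuhn--Tucker theorem for
affine constraints \cite[Theorems 28.2 and 28.3]{rockafellar}. Let $h$ be
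proper, convex and bounded below, let $M$ be a matrix with $q$ rows, and
suppose that $M\hat u\leq c$ for some $\hat u\in\op{ri}\op{dom}h$. Then $u^*$
minimizes $h$ subject to $Mu\leq c$ if and only if, for some $\lambda$,
\begin{equation}\label{eq_KT}
0\in\partial h(u^*)+M^\top\lambda,\qquad
Mu^*-c\in\mathrm N_{\RR^q_{\geq0}}(\lambda).
\end{equation}

\section{Stochastic generalized Nash equilibrium problems}

\subsection{Problem formulation}

Each agent $i\in\mc I=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\RR^{n_i}$.
Let $\bs x=\op{col}(x_1,\dots,x_N)\in\bs\Omega=\prod_i\Omega_i\subset\RR^n$,
and let $\bs x_{-i}$ collect the decisions of the agents other than $i$. Given
a random vector $\xi$, agent $i$ faces the problem
\begin{equation}\label{eq_game}
\min_{x_i\in\Omega_i}\ \JJ_i(x_i,\bs x_{-i}):=
\EE[f_i(x_i,\bs x_{-i},\xi)]+g_i(x_i)
\quad\text{s.t.}\quad A\bs x\leq b,
\end{equation}
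where $A=[A_1,\dots,A_N]$, $A_i\in\RR^{m\times n_i}$ and
$b=\sum_ib_i\in\RR^m$. We set
$\bs{\mc X}=\{\bs x\in\bs\Omega\mid A\bs x\leq b\}$ and
$g(\bs x)=\sum_ig_i(x_i)$. The pseudogradient is
$\FF=\op{col}(\FF_1,\dots,\FF_N)$, where
$\FF_i(\bs x)=\EE[\nabla_{x_i}f_i(\bs x,\xi)]$.

\begin{standassumption}[Nonsmooth costs]
Each $g_i:\RR^{n_i}\to\RR\cup\{+\infty\}$ is convex and lower semicontinuous,
with nonempty compact domain $\Omega_i$.
\fineass\end{standassumption}

\begin{standassumption}[Smooth costs]\label{ass_f}
Each $f_i$ is Borel measurable, and is convex and continuously differentiable
in $x_i$. The costs $\JJ_i$ are finite on $\bs{\mc X}$, and $\FF$ is well
defined and continuous on $\bs\Omega$.
\fineass\end{standassumption}

Continuity of $\FF$ is weaker than the Lipschitz continuity supposed in
\cite[Section 1]{franci}. It cannot be dropped (Remark~\ref{remark_cont}).

\begin{standassumption}[Slater's condition]\label{ass_slater}
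There is $\hat{\bs x}\in\op{ri}\bs\Omega$ with $A\hat{\bs x}\leq b$.
\fineass\end{standassumption}

This holds in particular if $A\bs x<b$ for some $\bs x\in\bs\Omega$, since
$\op{ri}\bs\Omega$ is dense in $\bs\Omega$.

\begin{definition}
A variational stochastic generalized Nash equilibrium (v-SGNE) is a point
$\bs x^*\in\bs{\mc X}$ such that
\begin{equation}\label{eq_svi}
\langle\FF(\bs x^*),\bs x-\bs x^*\rangle+g(\bs x)-g(\bs x^*)\geq0
\quad\text{for all }\bs x\in\bs{\mc X}.
\end{equation}
\end{definition}

At a v-SGNE, every agent solves its problem in \eqref{eq_game}. To see this,
take $\bs x=(x_i,\bs x^*_{-i})$ in \eqref{eq_svi} and use the convexity of
$f_i$ in $x_i$.

\subsection{The preconditioned forward--backward algorithm}\label{sec_algo}

Agent $i$ stores a multiplier $\lambda_i\in\RR^m_{\geq0}$ and an auxiliary
variable $z_i\in\RR^m$. It exchanges them over a graph with weights
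$w_{ij}\geq0$, $w_{ii}=0$.

\begin{standassumption}[Communication graph]
The graph is connected and $w_{ij}=w_{ji}$ for all $i,j\in\mc I$.
\fineass\end{standassumption}

Let $d_i=\sum_jw_{ij}$ and $d^*=\max_id_i$. Let $\bL$ be the Laplacian acting
on $\RR^{Nm}$, that is, $(\bL\bs v)_i=\sum_jw_{ij}(v_i-v_j)$. It is symmetric,
and
\begin{equation}\label{eq_L}
0\leq\langle\bL\bs v,\bs v\rangle
=\tfrac12\textstyle\sum_{i,j}w_{ij}\norm{v_i-v_j}^2\leq2d^*\norm{\bs v}^2.
\end{equation}
By connectivity, its kernel is $\{\bs v\mid v_1=\dots=v_N\}$. Its range is
therefore $\{\bs v\mid\sum_iv_i=0\}$.

Algorithm~\ref{algo} uses step sizes $\alpha_i,\nu_i,\sigma_i>0$ and an
estimate $\hat F^k=\op{col}(\hat F_1^k,\dots,\hat F_N^k)$ of $\FF(\bs x^k)$.

\begin{algorithm}[h]
\caption{Stochastic preconditioned FB iteration \cite{franci}}\label{algo}
Start from $x_i^0\in\Omega_i$, $z_i^0\in\RR^m$, $\lambda_i^0\in\RR^m_{\geq0}$.
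At iteration $k\geq0$, agent $i$ computes
\begin{align*}
x_i^{k+1}&=\op{prox}_{\alpha_ig_i}
\big[x_i^k-\alpha_i(\hat F_i^k+A_i^\top\lambda_i^k)\big]\\
z_i^{k+1}&=z_i^k-\nu_i(\bL\bs\lambda^k)_i\\
\lambda_i^{k+1}&=\op{proj}_{\RR^m_{\geq0}}
\big[\lambda_i^k+\sigma_i\big(A_i(2x_i^{k+1}-x_i^k)-b_i
+(\bL(2\bs z^{k+1}-\bs z^k-\bs\lambda^k))_i\big)\big]
\end{align*}
\end{algorithm}

To write it compactly, let $\bs\omega=\op{col}(\bs x,\bs z,\bs\lambda)$,
$\bA=\op{diag}(A_1,\dots,A_N)$ and $\bs b=\op{col}(b_1,\dots,b_N)$, and let
$\alpha,\nu,\sigma$ be the diagonal matrices of the step sizes. For
$\bs x\in\bs\Omega$, define
\begin{gather*}
\mc A(\bs\omega)=\begin{bmatrix}\FF(\bs x)\\0\\ \bs b+\bL\bs\lambda\end{bmatrix},
\qquad
\mc B(\bs\omega)=
\begin{bmatrix}\partial g(\bs x)\\0\\ \mathrm N_{\RR^{Nm}_{\geq0}}(\bs\lambda)\end{bmatrix}
+\begin{bmatrix}0&0&\bA^\top\\0&0&\bL\\-\bA&-\bL&0\end{bmatrix}\bs\omega,\\
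\Phi=\begin{bmatrix}\alpha^{-1}&0&-\bA^\top\\0&\nu^{-1}&-\bL\\
-\bA&-\bL&\sigma^{-1}\end{bmatrix}.
\end{gather*}
The estimation error is $\epsilon_k=\hat F^k-\FF(\bs x^k)$, and we set
$e_k=\op{col}(\epsilon_k,0,0)$. By \eqref{eq_prox}, the three updates read
\begin{align*}
\alpha^{-1}(\bs x^k-\bs x^{k+1})-\hat F^k-\bA^\top\bs\lambda^k
&\in\partial g(\bs x^{k+1}),\\
\nu^{-1}(\bs z^k-\bs z^{k+1})-\bL\bs\lambda^k&=0,\\
\sigma^{-1}(\bs\lambda^k-\bs\lambda^{k+1})+\bA(2\bs x^{k+1}-\bs x^k)-\bs b
\qquad&\\
{}+\bL(2\bs z^{k+1}-\bs z^k-\bs\lambda^k)
&\in\mathrm N_{\RR^{Nm}_{\geq0}}(\bs\lambda^{k+1}).
\end{align*}
These are the three rows of
\begin{equation}\label{eq_incl}
\Phi(\bs\omega^k-\bs\omega^{k+1})-\mc A(\bs\omega^k)-e_k\in\mc B(\bs\omega^{k+1}).
\end{equation}

\begin{assumption}[Restricted cocoercivity]\label{ass_coco}
There is $\beta>0$ such that, for every $\bs x\in\bs\Omega$ and every v-SGNE
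$\bs x^*$,
\[
\langle\FF(\bs x)-\FF(\bs x^*),\bs x-\bs x^*\rangle
\geq\beta\norm{\FF(\bs x)-\FF(\bs x^*)}^2.
\]
\end{assumption}

\begin{remark}
In two places we follow the analysis of \cite{franci} rather than its printed
text. First, \eqref{eq_incl} is the FB iteration that is analyzed there. The
agentwise listing in \cite[Algorithm 2]{franci} differs from its expansion in
the sign of $A_i^\top\lambda_i^k$ and omits $\alpha_i$ from the proximal
operator. Second, \cite{franci} defines ``restricted'' through the set
$\op{fix}(F)$, but applies the property at the solutions, as we do.
\fineass\end{remark}

Let $\mc Z=\{\bs\omega\mid0\in\mc A(\bs\omega)+\mc B(\bs\omega)\}$. The next
two lemmas are standard \cite{yi2019,franci}, and we prove them for
completeness.

\begin{lemma}\label{lemma_zero}
The set $\mc Z$ is nonempty. If
$\op{col}(\bs x^*,\bs z^*,\bs\lambda^*)\in\mc Z$, then $\bs x^*$ is a v-SGNE
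and $\lambda_1^*=\dots=\lambda_N^*$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{lemma}\label{lemma_op}
The operator $\mc B$ is monotone and has a closed graph. If
Assumption~\ref{ass_coco} holds and $0<\theta\leq\min\{\beta,1/(2d^*)\}$, then,
for all $\bs\omega^*\in\mc Z$ and all $\bs\omega$ with $\bs x\in\bs\Omega$,
\begin{equation}\label{eq_coco}
\langle\mc A(\bs\omega)-\mc A(\bs\omega^*),\bs\omega-\bs\omega^*\rangle
\geq\theta\norm{\mc A(\bs\omega)-\mc A(\bs\omega^*)}^2.
\end{equation}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\section{Convergence analysis with sample average approximation}

At iteration $k$, each agent averages $S_k$ new samples:
\begin{equation}\label{eq_SAA}
\hat F_i^k=\frac1{S_k}\sum_{t=1}^{S_k}\nabla_{x_i}f_i(\bs x^k,\xi_i^{k,t}),
\end{equation}
where the $\xi_i^{k,t}$ are independent copies of $\xi$, independent of
$\bs\omega^0$.

\begin{assumption}[Step sizes]\label{ass_step}
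$\Phi\succ0$ and $\norm{\Phi^{-1}}<2\theta$, with $\theta$ as in
Lemma~\ref{lemma_op}.
\fineass\end{assumption}

\begin{assumption}[Batch sizes]\label{ass_batch}
$\sum_k1/S_k<\infty$.
\fineass\end{assumption}

\begin{assumption}[Variance]\label{ass_var}
There is $s\geq0$ such that
\[
\textstyle\sum_i\EE\norm{\nabla_{x_i}f_i(\bs x,\xi)-\FF_i(\bs x)}^2\leq s^2
\quad\text{for all }\bs x\in\bs\Omega.
\]
\end{assumption}

\begin{remark}
These conditions follow from Assumptions 2--4 of \cite{franci}.
\begin{itemize}
\item[(i)] That paper requires $\norm{\Phi^{-1}}<2\theta$, together with
explicit bounds on $\alpha_i,\nu_i,\sigma_i$. Those bounds make $\Phi$ strictly
diagonally dominant with positive diagonal, hence positive definite.
\item[(ii)] Its growth condition $S_k\geq c(k+k_0)^{1+a}$, with $c,k_0,a>0$,
implies Assumption~\ref{ass_batch}.
\item[(iii)] It bounds the $L^p$ norm of the sampling error at $\bs x$, for
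some $p\geq2$, by an affine function of $\norm{\bs x-\bs x^*}$. Since
$\bs\Omega$ is bounded, fixing one solution $\bs x^*$ gives
Assumption~\ref{ass_var}. Imposing the bound on a batch of fixed size rather
than on one sample only changes $s$.\fineass
\end{itemize}
\end{remark}

The following statement therefore contains \cite[Theorem 1]{franci}.

\begin{theorem}\label{theo}
Let Assumptions \ref{ass_coco}--\ref{ass_var} hold. With probability one, the
sequence $(\bs\omega^k)$ generated by Algorithm~\ref{algo} with the estimate
\eqref{eq_SAA} converges to a point of $\mc Z$. In particular, $(\bs x^k)$
converges a.s.\ to a v-SGNE of the game in \eqref{eq_game}, and the multipliers
$(\lambda_i^k)$, $i\in\mc I$, converge a.s.\ to a common limit.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}\label{remark_cont}
Theorem~\ref{theo} fails without continuity of $\FF$, even with no noise. Take
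$N=2$, $A=0$, $b>0$, $g_i=\iota_{[-1,1]}$ and $f_i=\frac12c(x_{-i})x_i^2$,
where $c(t)=t-\frac12$ for $t>\frac12$ and $c(t)=1$ otherwise. Since
$0<c\leq1$ on $[-1,1]$, the only equilibrium is $0$, and
Assumption~\ref{ass_coco} holds with $\beta=1$. Start at $\bs x^0=(1,1)$ with
$\alpha_1=\alpha_2<1$. Then $\bs x^k=(t_k,t_k)$ with
$t_{k+1}-\frac12=(1-\alpha_1t_k)(t_k-\frac12)$, so $\bs x^k$ tends to
$(\frac12,\frac12)$.
\fineass\end{remark}

\section{Conclusion}

Almost sure convergence of the distributed stochastic FB algorithm follows from
one deterministic inequality and the convergence of three noise series. Because
the noise acts only on the bounded primal variable, the series can be treated
first. What remains is the classical convergence argument for the deterministic
method, applied to each sample path.

\section*{Appendix A\\Proofs of Section \ref{sec_algo}}

\begin{proof}[Proof of Lemma \ref{lemma_zero}]
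Fix $\bs x^*\in\bs\Omega$ and consider the convex program
\begin{equation}\label{eq_lift}
\min_{\bs x,\bs z}\ \langle\FF(\bs x^*),\bs x\rangle+g(\bs x)
\quad\text{s.t.}\quad\bA\bs x+\bL\bs z\leq\bs b.
\end{equation}
For a given $\bs x$, some $\bs z$ satisfies this constraint if and only if
$A\bs x\leq b$. In one direction, sum the $N$ blocks. In the other, use the
description of the range of $\bL$ to choose $\bs z$ so that every block of
$\bA\bs x+\bL\bs z-\bs b$ equals $(A\bs x-b)/N$. Thus $\bs x^*$ is a v-SGNE if
and only if $(\bs x^*,\bs z^*)$ solves \eqref{eq_lift} for some $\bs z^*$.

The objective is bounded below because $\bs\Omega$ is compact, and Standing
Assumption~\ref{ass_slater} provides a feasible point in the relative interior
of its domain. By \eqref{eq_KT}, $(\bs x^*,\bs z^*)$ solves \eqref{eq_lift} if
and only if, for some $\bs\lambda^*$,
\[
0\in\FF(\bs x^*)+\partial g(\bs x^*)+\bA^\top\bs\lambda^*,\quad
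\bL\bs\lambda^*=0,\quad
\bA\bs x^*+\bL\bs z^*-\bs b\in\mathrm N_{\RR^{Nm}_{\geq0}}(\bs\lambda^*).
\]
These conditions say exactly that
$\op{col}(\bs x^*,\bs z^*,\bs\lambda^*)\in\mc Z$. Hence the v-SGNE are the
first components of the points of $\mc Z$, and $\bL\bs\lambda^*=0$ gives
consensus.

Finally, by Brouwer's theorem, the map
$\bs x\mapsto\op{prox}_{g+\iota_{\bs{\mc X}}}(\bs x-\FF(\bs x))$ has a fixed
point in $\bs{\mc X}$. By \eqref{eq_prox}, this point satisfies
\eqref{eq_svi}. So $\mc Z\neq\varnothing$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma_op}]
The operator $\mc B$ is a skew-symmetric linear map plus the subdifferential of
the lower semicontinuous convex function
$\bs\omega\mapsto g(\bs x)+\iota_{\RR^{Nm}_{\geq0}}(\bs\lambda)$. Adding two
subgradient inequalities gives monotonicity, and passing to the limit in one
gives closedness of the graph.

By \eqref{eq_L}, the eigenvalues of $\bL$ lie in $[0,1/\theta]$, so
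$\langle\bL\bs v,\bs v\rangle\geq\theta\norm{\bL\bs v}^2$ for all $\bs v$. Take
$\bs v=\bs\lambda-\bs\lambda^*$ and add the inequality of
Assumption~\ref{ass_coco}, which applies by Lemma~\ref{lemma_zero}. This gives
\eqref{eq_coco}.
\end{proof}

\section*{Appendix B\\The noise series}

We use the $L^2$ martingale convergence theorem
\cite[Section 12.1]{williams}. Let $(\mc F_k)$ be a filtration, and let $Y_k$
be real $\mc F_{k+1}$-measurable random variables with $\EE[Y_k|\mc F_k]=0$ and
$\sum_k\EE[Y_k^2]<\infty$. Then $\sum_kY_k$ converges a.s.

\begin{lemma}\label{lemma_noise}
Let Assumptions \ref{ass_batch} and \ref{ass_var} hold. With probability one,
the following three series converge:
\[
\textstyle\sum_k\norm{\epsilon_k}^2,\qquad\sum_k\epsilon_k,\qquad
\sum_k\langle\epsilon_k,\bs x^k\rangle.
\]
\end{lemma}
\begin{proof}
Let $\mc F_k$ be generated by $\bs\omega^0$ and the samples drawn before
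iteration $k$. Then $\bs x^k$ is $\mc F_k$-measurable and, given $\mc F_k$,
each block of $\epsilon_k$ is an average of $S_k$ independent centered vectors.
Hence $\EE[\epsilon_k|\mc F_k]=0$ and $\EE\norm{\epsilon_k}^2\leq s^2/S_k$. The
first series thus has finite expectation. Since $\bs x^k$ lies in the bounded
set $\bs\Omega$, the martingale convergence theorem applies to
$\langle\epsilon_k,\bs x^k\rangle$ as well as to each coordinate of
$\epsilon_k$.
\end{proof}

\section*{Appendix C\\Proof of Theorem \ref{theo}}

By Assumption~\ref{ass_step}, the smallest eigenvalue of $\Phi$ equals
$\frac1{2\theta}+2\delta$ for some $\delta>0$. For $\bs y\in\RR^n$, define
\[
\rho_k(\bs y)=\delta^{-1}\norm{\epsilon_k}^2
-2\langle\epsilon_k,\bs x^k\rangle+2\langle\epsilon_k,\bs y\rangle.
\]

\begin{lemma}\label{lemma_step}
Let Assumptions \ref{ass_coco} and \ref{ass_step} hold. On every sample path,
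for all $\bs\omega^*\in\mc Z$ and $k\geq0$,
\[
\norm{\bs\omega^{k+1}-\bs\omega^*}_\Phi^2
+\delta\norm{\bs\omega^{k+1}-\bs\omega^k}^2
\leq\norm{\bs\omega^k-\bs\omega^*}_\Phi^2+\rho_k(\bs x^*).
\]
\end{lemma}
\begin{proof}
Let $\Delta=\bs\omega^{k+1}-\bs\omega^k$ and
$u=\mc A(\bs\omega^k)-\mc A(\bs\omega^*)$. Monotonicity of $\mc B$, applied to
\eqref{eq_incl} and to $-\mc A(\bs\omega^*)\in\mc B(\bs\omega^*)$, gives
$\langle\Phi\Delta+u+e_k,\bs\omega^{k+1}-\bs\omega^*\rangle\leq0$. Using this,
then \eqref{eq_coco}, and then Young's inequality twice, we obtain
\begin{align*}
\norm{\bs\omega^{k+1}-\bs\omega^*}_\Phi^2
&-\norm{\bs\omega^k-\bs\omega^*}_\Phi^2+\norm{\Delta}_\Phi^2
=2\langle\Phi\Delta,\bs\omega^{k+1}-\bs\omega^*\rangle\\
&\leq-2\langle u+e_k,\bs\omega^k-\bs\omega^*\rangle-2\langle u+e_k,\Delta\rangle\\
&\leq-2\theta\norm{u}^2-2\langle u,\Delta\rangle-2\langle e_k,\Delta\rangle
-2\langle\epsilon_k,\bs x^k-\bs x^*\rangle\\
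&\leq\left(\tfrac1{2\theta}+\delta\right)\norm{\Delta}^2+\rho_k(\bs x^*).
\end{align*}
The claim follows because
$\norm{\Delta}_\Phi^2\geq(\frac1{2\theta}+2\delta)\norm{\Delta}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo}]
Fix a sample path on which the three series of Lemma~\ref{lemma_noise}
converge. On this path $e_k\to0$ and, for \emph{every} $\bs y\in\RR^n$, the
tail $r_k(\bs y)=\sum_{j\geq k}\rho_j(\bs y)$ exists and tends to $0$.

Take any $\bs\omega^*\in\mc Z$, which is nonempty by Lemma~\ref{lemma_zero},
and set $V_k=\norm{\bs\omega^k-\bs\omega^*}_\Phi^2+r_k(\bs x^*)$.
Lemma~\ref{lemma_step} says that
\[
V_{k+1}+\delta\norm{\bs\omega^{k+1}-\bs\omega^k}^2\leq V_k.
\]
The sequence $(V_k)$ is nonincreasing and bounded below, so it converges.
Consequently, $\bs\omega^{k+1}-\bs\omega^k\to0$ and
\begin{equation}\label{eq_fejer}
\norm{\bs\omega^k-\bs\omega^*}_\Phi\ \text{ converges for every }
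\bs\omega^*\in\mc Z.
\end{equation}
In particular, $(\bs\omega^k)$ is bounded, so some subsequence
$(\bs\omega^{k_j})$ has a limit $\bar{\bs\omega}$, and also
$\bs\omega^{k_j+1}\to\bar{\bs\omega}$. Let $k=k_j\to\infty$ in \eqref{eq_incl}.
Since $\mc A$ is continuous and $\mc B$ has a closed graph, we get
$-\mc A(\bar{\bs\omega})\in\mc B(\bar{\bs\omega})$, that is,
$\bar{\bs\omega}\in\mc Z$. By \eqref{eq_fejer},
$\norm{\bs\omega^k-\bar{\bs\omega}}_\Phi$ converges, and the subsequence shows
that its limit is $0$. The remaining assertions follow from
Lemma~\ref{lemma_zero}.
\end{proof}

\end{document}
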